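# The Lipschitz Rate of the Fenchel Biconjugacy by Dilation

Claude

*Autonomous unpublished manuscript*

We give a short proof of Penot's theorem that the Fenchel biconjugacy is locally Lipschitzian on the positive definite, positively homogeneous functions bounded on the unit ball. The proof is valid in any normed space and removes the dimensional factor from the rate. In Euclidean spaces of dimension at least two, no smaller rate can be expressed in terms of the same data. An estimate for Minkowski differences in Euclidean spaces follows, under an interior ball condition.

*Keywords:* Biconjugate, Fenchel transform, Hausdorff distance, Lipschitz rate, Minkowski difference, positively homogeneous function

*2020 Mathematics Subject Classification:* 49J53, 52A20, 52A41

Throughout, $X$ is a nonzero real normed space, $X^*$ is its dual, and $U$ and $S$ are its closed unit ball and its unit sphere. Let $H$ be the space of positively homogeneous functions $h:X\to\mathbb R$ that are bounded on $U$. For $h\in H$ put

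$$\|h\|:=\sup_{x\in U}|h(x)|,\qquad \pi(h):=\inf_{x\in S}h(x),$$

and let $U(h,\rho)$ be the closed ball of $H$ with center $h$ and radius $\rho$. The function $h$ is *positive definite* if $\pi(h)>0$, and $H_+$ stands for the set of such functions. The conjugate and the biconjugate of $f\in H$ are defined on $X^*$ and $X$ respectively by

$$f^*(x^*):=\sup_{x\in X}\big(\langle x^*,x\rangle-f(x)\big),\qquad f^{**}(x):=\sup_{x^*\in X^*}\big(\langle x^*,x\rangle-f^*(x^*)\big).$$

Penot [4, Proposition 1.2] proved that if $X$ is Euclidean of dimension $d$, $h\in H_+$ and $0<\rho<\pi(h)$, then $f\mapsto f^{**}$ is Lipschitzian on the ball with center $h$ and radius $\rho$, with rate

$$(d+1)\,\frac{\|h\|+\rho}{\pi(h)-\rho}.$$

His proof, the only one of this statement that we know of, identifies the biconjugate with the convex envelope. It then uses Carathéodory's theorem to write the envelope as an infimum over decompositions into $d+1$ vectors, confines these vectors to a ball, and compares the resulting sums term by term. None of these steps is needed below. A small additive perturbation of a positive definite function $g$ is majorized by a multiple $(1+t)g$ with $t$ small, and the biconjugacy preserves such an inequality.

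This dilation device is classical. It is the reason why order-preserving homogeneous maps of a cone are nonexpansive for Thompson's metric [7]; see [1, Lemma 3.3] and [3, Lemma 2.1.7]. As a contraction towards a Slater point, it underlies Robinson's error bound for convex inequalities [5]. The closest geometric use we know is by Balashov and Repovš [2, proof of Theorem 3.1]. By a chain of inclusions, they bound the variation of a Minkowski difference with fixed subtracted set, and their rate is the ratio of an outer to an inner radius. Our contribution is to apply the device directly to the biconjugacy, where it yields Penot's theorem with an optimal rate and requires no auxiliary metric, set calculus or separation theorem.

## 1. The Lipschitz estimate

Let $f\in H$ and $x^*\in X^*$. If $x^*\le f$, then $f^*(x^*)=0$, the supremum being attained at $0$. Otherwise $\langle x^*,x\rangle>f(x)$ for some $x$, and the positive multiples of $x$ give $f^*(x^*)=+\infty$. Thus the definition of the biconjugate reads

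$$f^{**}(x)=\sup\{\langle x^*,x\rangle : x^*\in X^*,\ x^*\le f\}. \tag{1}$$

In particular, for $f,g\in H$ and $s>0$,

$$g\ge 0\ \Longrightarrow\ 0\le g^{**}\le g,\qquad\qquad f\le sg\ \Longrightarrow\ f^{**}\le s\,g^{**}. \tag{2}$$

The first implication holds because $0$ is then a linear minorant of $g$; with (1), it shows that $g^{**}\in H$ whenever $g\ge0$. The second holds because $x^*\le f$ entails $s^{-1}x^*\le g$.

**Theorem 1.1.** *Let $h\in H_+$, $\rho\in\,]0,\pi(h)[$ and $\lambda:=(\|h\|+\rho)/(\pi(h)-\rho)$. Then, for all $f,g\in U(h,\rho)$,*

$$\|f^{**}-g^{**}\|\le\lambda\,\|f-g\|.$$

**Proof.** Put $\beta:=\pi(h)-\rho$, $\mu:=\|h\|+\rho$ and $t:=\|f-g\|/\beta$. Both $f$ and $g$ lie between $\beta\|\cdot\|$ and $\mu\|\cdot\|$. Hence

$$f\le g+t\beta\|\cdot\|\le(1+t)\,g,$$

and (2) gives

$$f^{**}-g^{**}\le t\,g^{**}\le t\,g\le t\mu\|\cdot\|.$$

The same holds with $f$ and $g$ exchanged, and $t\mu=\lambda\|f-g\|$. □

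For Euclidean $X$ this is [4, Proposition 1.2] with the rate divided by $d+1$. The extension to $H_++X^*$ given in [4, Corollary 1.4] follows by the same translation as there.

**Corollary 1.2.** *With $h,\rho,\lambda$ as in Theorem 1.1 and any $\ell\in X^*$, the biconjugacy is Lipschitzian with rate $\lambda$ on $U(h+\ell,\rho)$. In particular, it is locally Lipschitzian on $H_++X^*$.*

**Proof.** By (1), $(f-\ell)^{**}=f^{**}-\ell$ for every $f\in H$. Given $f,g\in U(h+\ell,\rho)$, apply the theorem to $f-\ell$ and $g-\ell$. □

The next result shows that $\lambda$ cannot be replaced by a smaller function of $\pi(h)$, $\|h\|$ and $\rho$, even in the plane.

**Proposition 1.3.** *Let $X$ be Euclidean of dimension at least two, let $u\in S$, and let $0<\rho<a\le b$. The function $h(x):=\max(a\|x\|,b\langle u,x\rangle)$ satisfies $\pi(h)=a$ and $\|h\|=b$. The least Lipschitz rate of the biconjugacy on the open ball with center $h$ and radius $\rho$ is $(b+\rho)/(a-\rho)$.*

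**Proof.** On $S$ we have $a\le h\le b$, with $h(-u)=a$ and $h(u)=b$. By Theorem 1.1, it remains to bound the rate from below. Take $0<\sigma<\rho$ and $0<\varepsilon<\rho-\sigma$, and define

$$g(x):=\max\big((a-\sigma)\|x\|,\,(b+\sigma)\langle u,x\rangle\big),\qquad f:=g-\varepsilon\|\cdot\|.$$

Both functions are within $\sigma+\varepsilon<\rho$ of $h$, and $\|f-g\|=\varepsilon$. By (1), $g^{**}(u)\ge b+\sigma$.

Let $c:=(a-\sigma)/(b+\sigma)\in\,]0,1[$, choose $v\in S$ orthogonal to $u$, and put $u_\pm:=cu\pm\sqrt{1-c^2}\,v$. Then $u_\pm\in S$, $f(u_\pm)=a-\sigma-\varepsilon$ and $u_++u_-=2cu$. Every linear minorant $x^*$ of $f$ therefore satisfies

$$\langle x^*,u\rangle\le\frac{f(u_+)+f(u_-)}{2c}=b+\sigma-\frac{\varepsilon}{c}.$$

So $g^{**}(u)-f^{**}(u)\ge\varepsilon/c$, and any Lipschitz rate is at least $(b+\sigma)/(a-\sigma)$. Let $\sigma$ tend to $\rho$. □

## 2. Application to Minkowski differences

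In this section $X$ is a finite dimensional Euclidean space, identified with its dual. For nonempty bounded sets $C,D\subset X$, let $h_C:=\sup_{x\in C}\langle x,\cdot\rangle$ be the support function of $C$, let $d(C,D)$ be the Pompeiu-Hausdorff distance, and let

$$C\overset{*}{-}D:=\{x\in X: x+D\subset C\}$$

be the Minkowski difference. We use two standard facts (see [6, Sections 1.7 and 1.8]). First, if $C$ is closed and convex, then $x\in C$ if and only if $\langle x,\cdot\rangle\le h_C$. Second, $\|h_C-h_D\|\le d(C,D)$, with equality when $C$ and $D$ are compact and convex.

Following the reduction to support functions in [4, Proposition 2.6], we obtain that result with a rate independent of the dimension.

**Proposition 2.1.** *Let $A,B\subset X$ be nonempty and bounded, with $B+z+rU\subset A$ for some $z\in X$ and $r>0$. Let $0<\rho<r/2$. Suppose that $C,C'$ are nonempty closed convex sets at distance at most $\rho$ from $A$, and that $D,D'$ are nonempty sets at distance at most $\rho$ from $B$. Then $C\overset{*}{-}D$ and $C'\overset{*}{-}D'$ are nonempty, and*

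$$d(C\overset{*}{-}D,\;C'\overset{*}{-}D')\le\Big(\frac{\operatorname{diam}A}{r-2\rho}-1\Big)\big(d(C,C')+d(D,D')\big).$$

**Proof.** Put $\ell:=\langle z,\cdot\rangle$ and $h:=h_A-h_B-\ell$. The assumed inclusion gives $\pi(h)\ge r$. For $u\in S$ we have $h_B(u)+h_B(-u)\ge0$, whence

$$h(u)+r\le h(u)+h(-u)\le h_A(u)+h_A(-u)\le\operatorname{diam}A.$$

Thus $\|h\|\le\operatorname{diam}A-r$.

The functions $f:=h_C-h_D$ and $g:=h_{C'}-h_{D'}$ belong to $U(h+\ell,2\rho)$; in particular, they majorize $\ell$. Since $C$ is closed and convex, $x+D\subset C$ is equivalent to $\langle x,\cdot\rangle\le f$. Consequently $C\overset{*}{-}D$ is a compact convex set containing $z$, and by (1) its support function is $f^{**}$. The same applies to $C'\overset{*}{-}D'$ and $g^{**}$. Corollary 1.2 now yields

$$d(C\overset{*}{-}D,\;C'\overset{*}{-}D')=\|f^{**}-g^{**}\|\le\frac{\operatorname{diam}A-r+2\rho}{r-2\rho}\,\|f-g\|,$$

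and $\|f-g\|\le d(C,C')+d(D,D')$. □
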